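# A short proof of robust signal recovery by $\ell_q$-minimization with a tight frame when $\delta_{2s}<1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Zhang and Zhang proved an error bound for $\ell_q$-minimization, $0<q\le1$, with a normalized tight frame $D$. They assume that the D-RIP constant $\delta_{2s}$ of the measurement matrix lies below an explicit threshold $\rho(q)\le 1/2$. We give a short, self-contained proof of such a bound for every $q\in(0,1]$ under the weaker condition $\delta_{2s}<1/\sqrt2$. When $\delta_{2s}<\rho(q)$, our constants are no larger than theirs. The threshold $1/\sqrt2$ is known, and the contribution is the proof. It needs neither a decomposition of the error into blocks nor a convex decomposition into sparse vectors. Instead we sort the entries of one test vector and apply the restricted isometry property on one index set.

**Keywords:** Compressed sensing; Tight frame; $\ell_q$-minimization; Restricted isometry property

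## 1 Introduction

Compressed sensing reconstructs a signal $x\in\mathbb R^N$ from a short measurement vector $y\in\mathbb R^n$ with $\|Ax-y\|_2\le\epsilon$, where $A\in\mathbb R^{n\times N}$ is known. Many signals become approximately sparse only after expansion in a redundant system. We consider the following systems.

**Definition 1** (Tight frame) A matrix $D\in\mathbb R^{N\times d}$ is a (normalized) tight frame if $DD^*=I$.

When $D^*x$ is nearly $s$-sparse, one fixes $0<q\le1$ and estimates $x$ by
$$
\hat x\in\arg\min_{u\in\mathbb R^N}\big\{\|D^*u\|_q:\ \|Au-y\|_2\le\epsilon\big\}.\tag{1}
$$
The usual hypothesis on $A$ is due to Candès, Eldar, Needell and Randall.

**Definition 2** (D-RIP) [4] The matrix $A$ has the D-RIP of order $k$ with constant $\delta_k\in(0,1)$ if
$$
(1-\delta_k)\|Dz\|_2^2\le\|ADz\|_2^2\le(1+\delta_k)\|Dz\|_2^2
$$
for every $z\in\mathbb R^d$ with at most $k$ nonzero entries. For $D=I$ this is the ordinary RIP.

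The goal is an estimate
$$
\|\hat x-x\|_2\le C_0\,\epsilon+C_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}},\tag{2}
$$
with constants depending only on $q$ and $\delta_{2s}$.

For $q=1$, this was proved in [4] when $\delta_{2s}<0.08$. Li and Lin [8] reached $\delta_{2s}<0.493$ for $q=1$, and $\delta_{2s}<1/2$ for sufficiently small $q$. The main theorem of Liang, Zhang and Zhang [9, Theorem 8] gives (2), with explicit constants, when $\delta_{2s}<\rho(q)$. The function $\rho$ is recalled in Sect. 3. They deduce (2) for all $q\in(0,1]$ when $\delta_{2s}<0.3317$, and for $q\le2/3$ when $\delta_{2s}<1/2$. These proofs cut $D^*(\hat x-x)$ into sorted blocks. In [8, 9] they also require refined norm comparisons on each block and an optimization over the share of mass in one block.

A second method gives better thresholds. For $D=I$ and $q=1$, Cai and Zhang [3] obtained $\delta_{2s}<1/\sqrt2$, which is optimal [6]. They show by induction that the tail of the error is a convex combination of sparse vectors (see also Xu and Xu [11]). They insert this combination into a quadratic identity with tuned parameters and then solve a quadratic inequality. Song and Xia [10] extended the method to $q<1$. For tight frames and $q=1$, Baker [2] used it to reach $2/3$, and Zhang and Li [12] later reached $1/\sqrt2$. The condition $\delta_{2s}<1/\sqrt2$ for problem (1) is stated in [15], and larger thresholds for fixed $q<1$ are given in [13].

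This paper proves (2) for all $q\in(0,1]$ and $\delta_{2s}<1/\sqrt2$ without either decomposition. We apply the Gram matrix to the head of the error and sort the entries of the resulting test vector. The whole tail of the error is then controlled by $s$ of these entries, so a single set of at most $2s$ indices suffices. There is no induction and no parameter to choose. The constants can be compared with those of [9] factor by factor.

The ingredients have precedents.

- Completing a tight frame by its orthogonal complement, as in Lemma 3, is Naimark's classical device. As we recall, it is also how the frame is handled in [12].
- Inequality (5) is the elementary bound for a linear functional on the polytope of [3, 11]. It is the dual form of their decomposition lemma. Sorting correlations also occurs in the dual certificate construction of Candès and Tao [5].
- Inequality (6) is a form of an estimate of Andersson and Strömberg [1] (see also [7, Chap. 6]). Combined with blocks, it gave them $\delta_{2s}<4/\sqrt{41}$ for $D=I$ and $q=1$.
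- The factor $\theta$ and the measure of the tail in Lemma 4 also appear in R. Y. Zhang's recent analysis of the LASSO [14], which relies on the decomposition lemma.

What we have not found in the literature is the direct argument of Lemma 4.

Section 2 proves two lemmas. Section 3 states the main results, Sect. 4 proves them, and Sect. 5 concludes. No proof relies on a cited result.

*Notations:* Throughout, $1\le s\le d$ is an integer and $\|v\|_q=(\sum_j|v_j|^q)^{1/q}$. For $S\subset\{1,\dots,d\}$, the complement is $S^C$, and $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The vector $v_{\max(s)}$ keeps $s$ entries of $v$ of largest modulus, with ties broken arbitrarily. We write
$$
\delta=\delta_{2s},\qquad \theta=\frac{\delta}{\sqrt{1-\delta^2}}.
$$
Thus $1+\theta^2=1/(1-\delta^2)$, and $\theta<1$ exactly when $\delta<1/\sqrt2$.

## 2 Some useful lemmas

The first lemma removes the frame from the problem.

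**Lemma 3** *Let $D$ be a tight frame, and let $A$ have the D-RIP of order $2s$ with constant $\delta$. Define $\Phi z=\big(ADz,\ (I-D^*D)z\big)$ for $z\in\mathbb R^d$. Then $\|\Phi D^*h\|_2=\|Ah\|_2$ for all $h\in\mathbb R^N$, and*
$$
\big|\,\|\Phi z\|_2^2-\|z\|_2^2\,\big|\le\delta\|z\|_2^2\quad\text{for all $2s$-sparse } z.\tag{3}
$$

*Proof* Since $DD^*=I$, we have $\Phi D^*h=(Ah,0)$. Moreover, $D^*D$ is an orthogonal projection, so $\|(I-D^*D)z\|_2^2=\|z\|_2^2-\|Dz\|_2^2$. Hence $\|\Phi z\|_2^2-\|z\|_2^2=\|ADz\|_2^2-\|Dz\|_2^2$. For $2s$-sparse $z$, this has modulus at most $\delta\|Dz\|_2^2\le\delta\|z\|_2^2$. □

The second lemma is the main step.

**Lemma 4** *Let $\Phi$ satisfy (3) with $\delta<1$, and let $|S|\le s$. If $v\in\mathbb R^d$ satisfies $\|v_{S^C}\|_\infty\le m$ and $\|v_{S^C}\|_1\le sm$, then*
$$
\|v_S\|_2\le\theta\sqrt s\,m+\frac{\|\Phi v\|_2}{\sqrt{1-\delta}}.\tag{4}
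$$

*Proof* We may assume $v_S\ne0$. Put
$$
z=v_S/\|v_S\|_2,\qquad g=\Phi^*\Phi z,\qquad p=\langle g,z\rangle=\|\Phi z\|_2^2\ge1-\delta .
$$
Let $T\subset S^C$ index the $s$ entries of $g$ of largest modulus outside $S$, with $T=S^C$ if $|S^C|<s$. Let $t$ be the largest $|g_j|$ with $j\notin S\cup T$, or $t=0$ if there is no such $j$. Then $|g_j|\ge t$ on $T$, and either $|T|=s$ or $t=0$. Therefore
$$
|\langle g,v_{S^C}\rangle|\le t\|v_{S^C}\|_1+\sum_{j\in T}(|g_j|-t)|v_j|
\le tsm+m\sum_{j\in T}(|g_j|-t)=m\|g_T\|_1\le\sqrt s\,m\|g_T\|_2.\tag{5}
$$

By (3), the symmetric submatrix of $\Phi^*\Phi-I$ indexed by $S\cup T$ has operator norm at most $\delta$. Applying it to the unit vector $z$ gives $\|g_S-z\|_2^2+\|g_T\|_2^2\le\delta^2$. Since $\|g_S-z\|_2\ge|\langle g_S-z,z\rangle|=|p-1|$, we obtain
$$
\|g_T\|_2^2\le\delta^2-(p-1)^2=\theta^2p^2-\frac{(p-1+\delta^2)^2}{1-\delta^2}\le\theta^2p^2.\tag{6}
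$$

The Cauchy–Schwarz inequality, (5) and (6) now give
$$
\sqrt p\,\|\Phi v\|_2\ge\langle\Phi z,\Phi v\rangle=p\|v_S\|_2+\langle g,v_{S^C}\rangle\ge p\big(\|v_S\|_2-\theta\sqrt s\,m\big).
$$
Divide by $p$ and use $p\ge1-\delta$. □

## 3 Main results

**Theorem 5** *Let $D$ be a tight frame, let $0<q\le1$, and let $A$ have the D-RIP of order $2s$ with constant $\delta<1/\sqrt2$. If $\|Ax-y\|_2\le\epsilon$, then every solution $\hat x$ of (1) satisfies*
$$
\|\hat x-x\|_2\le c_0\,\epsilon+c_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}},
$$
*where*
$$
c_0=\frac1{\sqrt{1-\delta}}\left(2+\frac{K}{\sqrt{1-\delta^2}}\right),\qquad
c_1=\frac{2^{1/q-1}K}{\sqrt{1-\delta^2}},\qquad
K=\left(\frac2{1-\theta^q}\right)^{1/q}.\tag{7}
$$

In particular, under these hypotheses $\hat x=x$ whenever $\epsilon=0$ and $D^*x$ is $s$-sparse.

*Remark 6* No constant larger than $1/\sqrt2$ works for all $q$, $s$ and $D$, because of the examples for $q=1$ and $D=I$ in [6] and [3, Theorem 2.2]. For fixed $q<1$ the threshold can be raised [13], and we do not reprove that result.

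To check that Theorem 5 contains the theorem of [9] with its exact constants, we recall those constants. They play no part in the proof of Theorem 5. Let $Q_q=q^{q/(1-q)}-q^{1/(1-q)}$ for $q<1$ and $Q_1=0$, so that $0\le Q_q\le1$. For $0\le\omega\le1$, put
$$
W(\omega)=(1-\omega)^{1/q}+\big(Q_q+\tfrac14\big)\omega^{1/q},
$$
$$
\alpha(\omega)=(1-\omega)\omega^{2/q-1}+\delta W(\omega)^2,\qquad
\beta(\omega)=\alpha(\omega)-(1-\delta)\omega^{2/q}.
$$
Let $\alpha_*$ and $\beta_*$ be the maxima of $\alpha$ and $\beta$ on $[0,1]$. Set $\lambda=\alpha_*/\beta_*$ and $\sigma=(\beta_*/(1-\delta))^{q/2}$. The threshold and the constants of [9] are
$$
\rho(q)=\min_{0\le\omega\le1}\frac{1-\omega^{2/q-1}+2\omega^{2/q}}{1+\omega^{2/q}+W(\omega)^2},\tag{8}
$$
$$
\begin{aligned}
C_0&=\frac1{\sqrt{1-\delta}}\left\{2+\left(\frac2{1-\sigma}\right)^{1/q}\sqrt{\lambda\Big(1+\frac{\alpha_*}{1-\delta}\Big)}\right\},\\
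C_1&=2^{1/q-1}\left(\frac2{1-\sigma}\right)^{1/q}\sqrt{1+\frac{\alpha_*}{1-\delta}}.
\end{aligned}\tag{9}
$$

**Theorem 7** ([9, Theorem 8]) *Let $D$ be a tight frame, let $0<q\le1$, and let $A$ have the D-RIP of order $2s$ with constant $\delta<\rho(q)$. If $\|Ax-y\|_2\le\epsilon$, then every solution $\hat x$ of (1) satisfies (2) with the constants (9).*

The two numerical consequences in [9] also have a short proof.

**Theorem 8** (cf. [9, Theorems 10 and 12]) *We have $\rho(q)\ge1/3$ for $0<q\le1$, and $\rho(q)=1/2$ for $0<q\le2/3$. Hence Theorem 7 applies when $\delta<1/3$ and $0<q\le1$, and when $\delta<1/2$ and $0<q\le2/3$.*

*Remark 9* Theorem 8 is needed only if one wants the particular constants (9). With the constants (7), Theorem 5 already gives robust recovery for every $q\in(0,1]$ when $\delta_{2s}\le1/2$. So the value $q_0=2/3$ in the recovery statement of [9] can be replaced by $q_0=1$.

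## 4 Proof of main results

### 4.1 Proof of Theorem 5

*Proof* Put $h=\hat x-x$, $v=D^*h$, $w=D^*x$ and $E=\|w-w_{\max(s)}\|_q$. Then $\|v\|_2=\|h\|_2$. Both $x$ and $\hat x$ are feasible for (1), so Lemma 3 gives $\|\Phi v\|_2=\|Ah\|_2\le2\epsilon$.

Let $\Omega$ and $S$ index the $s$ entries of largest modulus of $w$ and $v$, respectively. Minimality of $\hat x$ and the triangle inequality for $\|\cdot\|_q^q$ give
$$
\|w_\Omega\|_q^q+E^q\ge\|w+v\|_q^q\ge\|w_\Omega\|_q^q-\|v_\Omega\|_q^q+\|v_{\Omega^C}\|_q^q-E^q .
$$
Thus $\|v_{\Omega^C}\|_q^q\le\|v_\Omega\|_q^q+2E^q$. Replacing $\Omega$ by $S$ can only decrease the left side and increase the right side, so
$$
\|v_{S^C}\|_q^q\le\|v_S\|_q^q+2E^q=:sm^q,\tag{10}
$$
which defines $m\ge0$. For $j\notin S$ we have $|v_j|^q\le\|v_S\|_q^q/s\le m^q$. Hence
$$
\|v_{S^C}\|_\infty\le m,\qquad \|v_{S^C}\|_1\le m^{1-q}\|v_{S^C}\|_q^q\le sm,\qquad \|v_{S^C}\|_2^2\le sm^2 .\tag{11}
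$$

Write $a=\|v_S\|_2$, $b=\sqrt s\,m$, $\eta=2\epsilon/\sqrt{1-\delta}$ and $\tau=E/s^{1/q-1/2}$. By (11), Lemma 4 applies and gives
$$
a\le\theta b+\eta.\tag{12}
$$
The definition of $m$, Hölder's inequality $\|v_S\|_q^q\le s^{1-q/2}a^q$, and (12) yield
$$
b^q\le a^q+2\tau^q\le\theta^qb^q+\eta^q+2\tau^q .
$$
Since $\theta<1$, and $(X^q+Y^q)^{1/q}\le2^{1/q-1}(X+Y)$ for $X,Y\ge0$ by concavity, it follows that
$$
b\le\left(\frac{\eta^q+2\tau^q}{1-\theta^q}\right)^{1/q}\le\frac K2\big(\eta+2^{1/q}\tau\big).
$$
Finally, by (11), (12) and the triangle inequality in the plane,
$$
\|h\|_2\le\sqrt{a^2+b^2}\le\sqrt{(\theta b+\eta)^2+b^2}\le\eta+\frac b{\sqrt{1-\delta^2}}\le c_0\epsilon+c_1\tau .
$$
□

### 4.2 Proof of Theorem 7

*Proof* The quotient in (8) equals $1/2$ at $\omega=0$. So $\delta<\rho(q)\le1/2$, and Theorem 5 applies. It remains to compare the constants.

The quantity $1-\delta-\beta(\omega)$ equals the numerator in (8) minus $\delta$ times the denominator. It is therefore positive on $[0,1]$, which means that $\sigma<1$. Also $\alpha_*\ge\beta_*\ge\beta(0)=\delta$, whence
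$$
\lambda\ge1,\qquad \sigma\ge\Big(\frac\delta{1-\delta}\Big)^{q/2}\ge\theta^q,\qquad 1+\frac{\alpha_*}{1-\delta}\ge\frac1{1-\delta}\ge\frac1{1-\delta^2}.
$$
Comparing (7) with (9) factor by factor gives $c_0\le C_0$ and $c_1\le C_1$. □

### 4.3 Proof of Theorem 8

*Proof* Let $r=2/q-1\ge1$. By $Q_q\le1$ and convexity of the square,
$$
W(\omega)^2\le\Big[(1-\omega)\cdot(1-\omega)^{1/q-1}+\omega\cdot\tfrac54\omega^{1/q-1}\Big]^2\le(1-\omega)^r+\tfrac{25}{16}\omega^r .
$$
Hence the quotient in (8) is at least $1/3$ provided that
$$
2-(1-\omega)^r\ge\omega^r\big(\tfrac{73}{16}-5\omega\big).
$$
The left side is at least $1+\omega$, and the right side is at most $5\omega(1-\omega)$. These bounds differ by $1-4\omega+5\omega^2>0$, so $\rho(q)\ge1/3$.

Likewise, the quotient is at least $1/2$ provided that
$$
1-(1-\omega)^r\ge\omega^r\big(\tfrac{57}{16}-3\omega\big).
$$
If $q\le2/3$, then $r\ge2$. The left side is then at least $2\omega-\omega^2$, and the right side is at most $\omega^2(\tfrac{57}{16}-3\omega)$. These bounds differ by $\omega(2-\tfrac{73}{16}\omega+3\omega^2)$, which is nonnegative because $(73/16)^2<24$. The value $1/2$ is attained at $\omega=0$, so $\rho(q)=1/2$. □

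## 5 Conclusion

For a normalized tight frame and $\delta_{2s}<1/\sqrt2$, robust recovery by $\ell_q$-minimization for every $q\in(0,1]$ follows from one inequality, Lemma 4. Its proof sorts a test vector instead of decomposing the error. The resulting bound contains the main theorem of [9] together with its constants. The argument does not reach the larger $q$-dependent thresholds of [13].
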